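\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}
\def\calf{\mathcal F}\def\call{\mathcal L}\def\calo{\mathcal O}
\def\calk{\mathcal K}\def\cali{\mathcal I}\def\cald{\mathcal D}\def\caln{\mathcal N}
\def\bS{\mathbf S}\def\ba{\mathbf a}\def\bc{\mathbf c}\def\bK{\mathbf K}
\def\eps{\epsilon}

\title{The second adjoint equation for controlled SPDEs:\\ well-posedness and critical dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract.}
We solve the second adjoint equation of Peng's maximum principle for semilinear SPDEs with Nemytskii coefficients and finite dimensional noise, in every space dimension $d$, assuming a pointwise bound on the kernel of the semigroup. The component $P$ is a bounded operator on $L^2$ and is the Hessian of the cost. For second order equations the martingale component $Q$ is a bounded bilinear form on $L^p$ with $p=\max\{2,4d/(d+2)\}$. For the heat equation on a cube this exponent is optimal among $p\ge2$: thus $Q$ is a bounded operator on $L^2$ for all control problems if and only if $d\le2$. For arbitrary bounded operator coefficients and a negative self-adjoint generator with compact resolvent, the corresponding necessary and sufficient condition is that the resolvent be of trace class.

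\section{Introduction}

When the control acts on the diffusion and its domain is not convex, the maximum principle of Peng \cite{Peng} involves a second adjoint pair $(P,Q)$, defined by the backward equation
\begin{equation}\label{formal}
-dP_t=\big[(A+a_t)^*P_t+P_t(A+a_t)+c_{jt}^*P_tc_{jt}+c_{jt}^*Q_{jt}+Q_{jt}c_{jt}+\bar H_t\big]dt-Q_{jt}\,d\beta^j_t,\quad P_T=\bar h .
\end{equation}
In a Hilbert space $H$ the unknowns are operators, and there is no martingale representation theorem in $L(H)$. Solving (\ref{formal}) has therefore been the main obstacle in the infinite dimensional theory. The equation is well posed for Hilbert--Schmidt data \cite{TaLi,GT1}. For an SPDE with Nemytskii coefficients, however, $\bar H_t$ and $\bar h$ are multiplication operators on $H=L^2(\calo)$, and $\bar H_t$ need not even be bounded.

Fuhrman, Hu and Tessitore \cite{FHT,FHT2} proved the maximum principle for such SPDEs by avoiding (\ref{formal}). They define $P$ by a conditional expectation, as a bilinear form on $L^4(\calo)$, and do not construct $Q$; see also \cite{DuMe}. L\"u and Zhang \cite{LuZh} introduced $L(H)$-valued transposition solutions. They left their existence for general data open, and used a relaxed notion in which $Q$ is not an operator-valued process. In \cite{GT2,LuZh2}, under additional assumptions, $Q$ is found in spaces of operators between auxiliary Hilbert spaces. The closest work is that of Stannat and Wessels \cite{StWe}, who solve (\ref{formal}) for kernels on $\calo\times\calo$ when $d=1$. Their proof uses the trace of $H^1(\calo\times\calo)$ on the diagonal, which does not exist for $d\ge2$. They remark that more regular noise coefficients would relax this restriction.

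Here we assume that $e^{tA}$ has a kernel bound of order $\alpha$, where $\alpha=2$ for second order operators. The coefficients are only measurable in space and the control is an arbitrary progressive process. We prove the following.
\begin{itemize}
\item The form of \cite{FHT} is bounded on $L^2(\calo)$ by a deterministic constant. It gives a second order expansion of the cost in $L^2(\calo)$, and the value function is semiconcave there (Theorem \ref{th-P}).
\item In every dimension (\ref{formal}) has a unique solution in the space of forms on $L^4(\calo)$ (Theorem \ref{th-ex}). Moreover $Q_t$ is Hilbert--Schmidt if $d\le\alpha$, and is a bounded form on $L^{4d/(d+\alpha)}(\calo)$ if $d>\alpha$ (Theorem \ref{th-range}).
\item This is sharp for the heat equation on a cube. For each $d\ge3$ there is a problem with deterministic, time independent data and a unique optimal control for which (\ref{formal}) has no $L(H)$-valued solution, mild or by transposition (Theorem \ref{th-sharp}).
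\item Let $A$ be negative and self-adjoint with compact resolvent. Then (\ref{formal}) is solvable in $L(H)$ for all bounded operator data exactly when $A^{-1}$ is of trace class (Theorem \ref{th-abs}).
\end{itemize}
The kernel formulation is that of \cite{StWe}, and pointwise moment estimates are classical \cite{Wa}. The new ingredient is a weight. We estimate $P$ and $Q$ in $L^2(\calo\times\calo,dx\,dy/G_t(x-y))$, where $G_t$ is a Green function. No trace theorem is then needed.

\section{Formulation of the problem}

Let $\calo\subset\R^d$ be bounded and open, $H=L^2(\calo)$ and $S_t=e^{tA}$. We write $\|\cdot\|_p$ for the $L^p$ norm, extend functions by zero outside $\calo$, and sum over repeated indices $j$. For $x_0\in H$ the state is the mild solution of
$$dX_t=AX_t\,dt+b(\cdot,X_t,u_t)\,dt+\sigma_j(\cdot,X_t,u_t)\,d\beta^j_t,\qquad X_0=x_0,$$
and the cost is
$$J(x_0,u)=\E\int_0^T\!\!\int_\calo l(x,X_t(x),u_t)\,dx\,dt+\E\int_\calo h(x,X_T(x))\,dx .$$

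\begin{hypothesis}\label{hyp}
\begin{enumerate}
\item $S$ is a strongly continuous semigroup on $H$ with a kernel $k_t(x,y)$. For some $M,\alpha,\delta>0$ and all $t\in(0,2T]$,
$$|k_t(x,y)|\le MK_t(x-y),\qquad K_t(z)=t^{-d/\alpha}(1+t^{-1/\alpha}|z|)^{-d-\delta}.$$
\item $\beta^1,\dots,\beta^m$ are independent Brownian motions, and $(\calf_t)$ is the completed filtration that they generate. Controls are progressive processes in a separable metric space $U$.
\item The real functions $b,\sigma_j,l,h$ are measurable, continuous in the control and $C^2$ in the state. They are bounded, as are their first two state derivatives, which we denote by primes.
\end{enumerate}
\end{hypothesis}

Items 2 and 3 are the assumptions of \cite{FHT}. Item 1 replaces the $L^p$ bounds, analyticity and compactness assumed there. It follows from any Gaussian bound. In particular it holds with $\alpha=2$ for real symmetric uniformly elliptic operators in divergence form, with bounded measurable coefficients and Dirichlet conditions \cite{Da}. Positivity of $S_t$ is not required.

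The $S_t$, $t\le 2T$, are uniformly bounded on every $L^p(\calo)$. By interpolation and density, $S$ is strongly continuous on $L^4(\calo)$. The kernels $K_t$ and $K_s$ are comparable for $t\le s\le2t$, and
\begin{equation}\label{kernel}
K_t(z-x)K_t(z-y)\le CK_t(x-y)\,[K_t(z-x)+K_t(z-y)],\qquad K_t*K_s\le CK_{t+s}.
\end{equation}
The first inequality holds because $|z-x|$ or $|z-y|$ is at least $|x-y|/2$. For $s\le t$ the same remark gives $K_t*K_s(z)\le C\min\{K_t(0),K_t(z)+K_s(z)\}$. Since $K_s(z)\le CK_t(z)$ when $|z|\ge t^{1/\alpha}$, the second inequality follows.

Fix a control $u$, for instance an optimal one. Derivatives of the coefficients are evaluated along $(X,u)$, and we set $a=b'$, $c_j=\sigma_j'$. The first adjoint pair is the mild solution of
$$-dp_t=[A^*p_t+a_tp_t+c_{jt}q_{jt}+l']\,dt-q_{jt}\,d\beta^j_t,\qquad p_T=h'.$$
Let $\bar H=l''+b''p+\sigma_j''q_j$ and $\bar h=h''$, so that
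$$\caln^2:=\E\int_0^T\|\bar H_t\|_2^2\,dt+\E\|\bar h\|_2^2<\infty .$$
Given an initial time $t$, put
$$\cali(\varphi,\psi)_s=\int_t^sS_{s-r}\varphi_r\,dr+\int_t^sS_{s-r}\psi_{jr}\,d\beta^j_r ,$$
and let $Y^f$ solve $Y^f_s=S_{s-t}f+\cali(aY^f,cY^f)_s$.

Let $\call_p$ be the space of bounded bilinear forms on $L^p(\calo)$. Thus $\call_2=L(H)$, and $\call:=\call_4$ is the space used in \cite{FHT}. A function $\phi\in L^2(\calo)$ defines the form $\phi(f,g)=\int\phi fg$, which belongs to $\call$. A kernel $R$ defines the form $\iint R(x,y)f(x)g(y)\,dx\,dy$. The second adjoint process of \cite{FHT} is
\begin{equation}\label{Pbar}
\bar P_t(f,g)=\E^{\calf_t}\Big[\int_t^T\bar H_s(Y^f_s,Y^g_s)\,ds+\bar h(Y^f_T,Y^g_T)\Big],\qquad f,g\in L^4(\calo).
\end{equation}
The lower order terms of (\ref{formal}) make up the form
$$\cald_s(f,g)=P_s(a_sf,g)+P_s(f,a_sg)+P_s(c_{js}f,c_{js}g)+Q_{js}(c_{js}f,g)+Q_{js}(f,c_{js}g).$$

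\begin{definition}
A solution of (\ref{formal}) is a family $(P,Q_1,\dots,Q_m)$ of $\call$-valued processes, progressive when evaluated at any $(f,g)$, with $\E\int_0^T(\|P_t\|_\call^2+\sum_j\|Q_{jt}\|_\call^2)\,dt<\infty$ and the following property. For a.e. $t$ and all $f,g\in L^4(\calo)$, almost surely,
\begin{equation}\label{mild}
\begin{split}
P_t(f,g)={}&\bar h(S_{T-t}f,S_{T-t}g)+\int_t^T(\cald_s+\bar H_s)(S_{s-t}f,S_{s-t}g)\,ds\\
&-\int_t^TQ_{js}(S_{s-t}f,S_{s-t}g)\,d\beta^j_s .
\end{split}
\end{equation}
Processes that agree $dt\otimes d\P$-a.e. are identified.
\end{definition}

We use the following standard facts about backward equations in Hilbert spaces; see \cite{HuPe,LuZh}.

\begin{proposition}\label{known}
Let $\bS$ be a strongly continuous semigroup on a separable Hilbert space $\calk$, with scalar product $(\cdot,\cdot)$ and norm $|\cdot|$. Let $\ba,\bc_j$ be bounded, strongly progressive processes in $L(\calk)$. For square integrable $\eta$ ($\calf_T$-measurable) and $F$ (progressive), the equation
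$$P_t=\bS^*_{T-t}\eta+\int_t^T\bS^*_{s-t}(\ba_s^*P_s+\bc_{js}^*Q_{js}+F_s)\,ds-\int_t^T\bS^*_{s-t}Q_{js}\,d\beta^j_s$$
has a unique square integrable progressive solution. Suppose that
\begin{equation}\label{forward}
Z_s=\bS_{s-t}\zeta+\int_t^s\bS_{s-r}(\ba_rZ_r+\Phi_r)\,dr+\int_t^s\bS_{s-r}(\bc_{jr}Z_r+\Psi_{jr})\,d\beta^j_r ,
\end{equation}
with square integrable $\zeta$ ($\calf_t$-measurable) and $\Phi,\Psi_j$ (progressive). Then
\begin{equation}\label{dual}
\E(\eta,Z_T)+\E\int_t^T(F,Z)\,ds=\E(P_t,\zeta)+\E\int_t^T[(P,\Phi)+(Q_j,\Psi_j)]\,ds .
\end{equation}
\end{proposition}

\section{Pointwise estimates and expansion of the cost}

For a random function $Y$ and $\rho\in[2,\infty)$ let $[Y]_\rho(x)=(\E|Y(x)|^\rho)^{1/\rho}$. The Burkholder and Minkowski inequalities, applied at a.e. $x$, give
\begin{equation}\label{bdg}
[\cali(\varphi,\psi)_s]_\rho^2\le C\int_t^s\big(K_{s-r}*[\,|\varphi_r|+|\psi_r|\,]_\rho\big)^2dr .
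\end{equation}
In the next two lemmas $a$ and $c_j$ may be any bounded progressive fields.

\begin{lemma}\label{lem1}
Let $Y=y+\cali(aY,cY)$. If $[y_s]_\rho\le K_{s-t}*\phi$ for all $s\in(t,T]$, where $0\le\phi\in L^2$, then $[Y_s]_\rho\le CK_{s-t}*\phi$.
\end{lemma}

\begin{proof}
We have $Y=\sum_nY^n$, where $Y^0=y$ and $Y^{n+1}=\cali(aY^n,cY^n)$. By (\ref{bdg}), (\ref{kernel}) and induction,
$$[Y^n_s]_\rho\le\big(C^n(s-t)^n/n!\big)^{1/2}K_{s-t}*\phi .$$
These bounds are summable.
\end{proof}

Define $\Gamma_\tau(z)=(\int_0^\tau K_r(z)^2dr)^{1/2}$. For $0<\theta<\min\{d,\alpha/2\}$ we have $K_r(z)\le r^{-\theta/\alpha}|z|^{\theta-d}$. Hence $\Gamma_T(z)\le C\min\{|z|^{\theta-d},|z|^{-d-\delta}\}$. It follows that $\Gamma_T\in L^1(\R^d)$ and that $\|\Gamma_\tau\|_1\to0$ as $\tau\to0$. If $\alpha=2$ and $d\ge2$, scaling gives $\Gamma_T(z)\le C|z|^{1-d}$.

\begin{lemma}\label{lem2}
Let $f,g\in L^4(\calo)$ and $Z=\cali(aZ+\varphi,cZ+\psi)$. Suppose that $\varphi,\psi$ vanish after time $t+\tau$, where $\tau\le T$, and that
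$$[\,|\varphi_s|+|\psi_s|\,]_2\le(K_{s-t}*|f|)(K_{s-t}*|g|).$$
Then $\sup_s\E\|Z_s\|_1\le C\iint\Gamma_\tau(x-y)|f(x)||g(y)|\,dx\,dy$.
\end{lemma}

\begin{proof}
To simplify notation let $t=0$. By (\ref{kernel}), for $r<s$,
$$K_{s-r}*\big((K_r*|f|)(K_r*|g|)\big)(z)\le C\iint K_r(x-y)[K_s(z-x)+K_s(z-y)]\,|f(x)||g(y)|\,dx\,dy .$$
Take the norm in $L^2((0,s\wedge\tau),dr)$. By (\ref{bdg}) and Minkowski's inequality,
$$[\cali(\varphi,\psi)_s]_2\le CK_s*\phi,\qquad \phi=|f|\,(\Gamma_\tau*|g|)+|g|\,(\Gamma_\tau*|f|)\in L^2 .$$
Lemma \ref{lem1} gives $[Z_s]_2\le CK_s*\phi$. It remains to integrate in space.
\end{proof}

\begin{theorem}\label{th-P}
Assume Hypothesis \ref{hyp}. There is a constant $C$, independent of $x_0$ and $u$, such that:
\begin{enumerate}
\item For $t<T$ and $f,g\in L^4(\calo)$, almost surely,
$$|\bar P_t(f,g)|\le C\iint(K_{T-t}+\Gamma_T)(x-y)|f(x)||g(y)|\,dx\,dy .$$
In particular $\bar P_t$ extends to $H$, with a deterministic bound uniform in $t$.
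\item For $f\in H$, the quantity $\varrho(f)=J(x_0+f,u)-J(x_0,u)-\langle p_0,f\rangle$ satisfies
$$|\varrho(f)|\le C\|f\|_2^2,\qquad \varrho(f)=\tfrac12\bar P_0(f,f)+o(\|f\|_2^2)\quad\hbox{as }\|f\|_2\to0 .$$
Consequently $V=\inf_uJ(\cdot,u)$ satisfies $V(x_0+f)+V(x_0-f)-2V(x_0)\le2C\|f\|_2^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider square integrable fields $n=(n^b,n^\sigma,n^l,n^h)$, the first three progressive and the last attached to time $T$. Let $Z=\cali(aZ+n^b,cZ+n^\sigma)$ and
$$\Lambda(n)=\E\int_t^T\!\!\int_\calo(l'Z_s+n^l_s)\,dx\,ds+\E\int_\calo(h'Z_T+n^h)\,dx .$$
The functional $\Lambda$ is linear and continuous for the $L^2$ norm. Suppose every component satisfies $[n_s]_2\le C(K_{s-t}*|f|)(K_{s-t}*|g|)$. Then Lemma \ref{lem2}, (\ref{kernel}) and $\int_0^\tau K_r\,dr\le\sqrt\tau\,\Gamma_\tau$ give
\begin{equation}\label{Lambda}
|\Lambda(n)|\le C\iint(K_{T-t}+\Gamma_T)(x-y)|f(x)||g(y)|\,dx\,dy .
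\end{equation}
If moreover $n$ vanishes after time $t+\tau<T$, the kernel in (\ref{Lambda}) can be replaced by $\Gamma_\tau$.

1. Take $n^\gamma=\gamma''Y^fY^g$ for $\gamma=b,\sigma,l,h$. Lemma \ref{lem1} with $\rho=4$ shows that (\ref{Lambda}) applies. The duality (\ref{dual}) between $(p,q)$ and $Z$ gives $\E\bar P_t(f,g)=\Lambda(n)$. Now let $E\in\calf_t$ have positive probability. Multiplying $n$ by $1_E$ shows that this identity also holds under $\P(\,\cdot\,|E)$. Under that measure $\beta$ is still a Brownian motion after time $t$, so (\ref{Lambda}) holds with the same constant. Since $E$ is arbitrary, the almost sure bound follows. Young's inequality gives the bound on $H$.

2. By density it suffices to consider $f\in L^4(\calo)$. Let $t=0$, $Y=Y^f$, and let $X+\Delta$ be the state starting from $x_0+f$. The difference $\Delta$ solves a linear equation whose coefficients are bounded difference quotients. Hence $[\Delta_s]_8+[Y_s]_8\le CK_s*|f|$ by Lemma \ref{lem1}. Put
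$$n^\gamma=\gamma(X+\Delta)-\gamma(X)-\gamma'\Delta .$$
The corresponding $Z$ is $\Delta-Y$, and (\ref{dual}) applied to $Y$ gives $\varrho(f)=\Lambda(n)$. Since $|n^\gamma|\le C\Delta^2$, the estimate (\ref{Lambda}) proves the first bound, and the inequality for $V$ follows. Lemma \ref{lem2} also gives $\sup_s\E\|\Delta_s-Y_s\|_1\le C\|f\|_2^2$.

Next, $\varrho(f)-\frac12\bar P_0(f,f)=\Lambda(\tilde n)$, where $\tilde n^\gamma=n^\gamma-\frac12\gamma''Y^2$. Fix $\tau\in(0,T)$. The part of $\tilde n$ before time $\tau$ contributes at most $C\|\Gamma_\tau\|_1\|f\|_2^2$.

For $s\ge\tau$ we have $K_s*|f|\le C_\tau\|f\|_2$. So $\Delta$ and $Y$ are $O(\|f\|_2)$ in $L^8(\Omega\times[\tau,T]\times\calo)$. By interpolation with the $L^1$ bound, $\Delta-Y=o(\|f\|_2)$ in $L^4$. The same holds at time $T$. Finally,
$$|\tilde n^\gamma|\le\Delta^2\sup_{0\le\theta\le1}|\gamma''(X+\theta\Delta)-\gamma''(X)|+C|\Delta-Y|(|\Delta|+|Y|),$$
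where the supremum is bounded and tends to zero in measure. Thus the part of $\tilde n$ after time $\tau$ is $o(\|f\|_2^2)$ in $L^2$. Let $\|f\|_2\to0$ and then $\tau\to0$.
\end{proof}

\section{The second adjoint equation}

In this section we only use items 1 and 2 of Hypothesis \ref{hyp}, the boundedness of $a$ and $c_j$, and $\caln<\infty$. Let $\calk=L^2(\calo\times\calo)$, the space of Hilbert--Schmidt forms, and $\bS_t=S_t\otimes S_t$.

For $R\in\call$ and $0<\eps\le T$ put $R^{(\eps)}=R(S_\eps\,\cdot\,,S_\eps\,\cdot\,)$. The operator $S_{\eps/2}$ is Hilbert--Schmidt on $H$ and maps $H$ into $L^4(\calo)$. Hence $R^{(\eps)}\in\calk$ and $|R^{(\eps)}|\le C_\eps\|R\|_\call$.

We first show that solutions satisfy the identity by which transposition solutions are defined in \cite{LuZh}.

\begin{proposition}\label{prop-dual}
Let $(P,Q)$ be a solution. For a.e. $t$ the following holds. For $i=1,2$ let
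$$Y^i_s=S_{s-t}\xi^i+\cali(aY^i+w^i,cY^i+v^i)_s,$$
where $\xi^i\in L^4(\Omega\times\calo)$ is $\calf_t$-measurable and $w^i,v^i_j\in L^4(\Omega\times[t,T]\times\calo)$ are progressive. Then
\begin{equation}\label{transp}
\begin{split}
\E\,\bar h(Y^1_T,Y^2_T)&+\E\int_t^T\bar H(Y^1,Y^2)\,ds=\E P_t(\xi^1,\xi^2)+\E\int_t^T\big[P(w^1,Y^2)+P(Y^1,w^2)\\
&+P(c_jY^1,v^2_j)+P(v^1_j,c_jY^2+v^2_j)+Q_j(v^1_j,Y^2)+Q_j(Y^1,v^2_j)\big]ds .
\end{split}
\end{equation}
Moreover $P_t=\bar P_t$ for a.e. $t$, and there is at most one solution.
\end{proposition}

\begin{proof}
Replace $f,g$ by $S_\eps f,S_\eps g$ in (\ref{mild}). This shows that $(P^{(\eps)},Q^{(\eps)})$ is, for a.e. $t$, the solution in Proposition \ref{known} with $\ba=\bc_j=0$, $\eta=\bar h^{(\eps)}$ and $F=(\cald+\bar H)^{(\eps)}$. Fix a sequence $\eps\to0$, and a time $t$ outside the corresponding null sets with $\E\|P_t\|_\call^2<\infty$.

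Write $\varphi^i=aY^i+w^i$ and $\psi^i_j=c_jY^i+v^i_j$. By (\ref{bdg}) and Picard iteration, $\sup_s\E\|Y^i_s\|_4^4<\infty$. Apply It\^o's formula to $r\mapsto S_{s-r}Y^1_r\otimes S_{s-r}Y^2_r$. It shows that $Z=Y^1\otimes Y^2$ satisfies (\ref{forward}) with $\ba=\bc_j=0$, $\zeta=\xi^1\otimes\xi^2$ and
$$\Phi=\varphi^1\otimes Y^2+Y^1\otimes\varphi^2+\psi^1_j\otimes\psi^2_j,\qquad\Psi_j=\psi^1_j\otimes Y^2+Y^1\otimes\psi^2_j .$$
Write (\ref{dual}) and let $\eps\to0$. Every term converges by strong continuity in $L^4(\calo)$ and dominated convergence. Cancelling $\cald(Y^1,Y^2)$ gives (\ref{transp}).

The choice $w^i=v^i=0$, $\xi^1=1_Ef$ with $E\in\calf_t$, and $\xi^2=g$ gives $P_t=\bar P_t$. For the difference of two solutions we thus have $P^{(\eps)}=0$. If $\zeta$ is in the domain of the generator of $\bS$, then $(P^{(\eps)},\zeta)$ is a semimartingale with martingale part $\int(Q_j^{(\eps)},\zeta)\,d\beta^j$. Hence $Q_j^{(\eps)}=0$, and letting $\eps\to0$ gives $Q_j=0$.
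\end{proof}

We now introduce the weight
$$G_t(z)=K_{T-t}(z)+\int_0^{T-t}K_r(z)\,dr ,\qquad t<T,$$
which is bounded in $L^1(\R^d)$ uniformly in $t$. In double integrals $G_t$ and $K_t$ are evaluated at $x-y$. By the Cauchy--Schwarz and Young inequalities, every kernel $R$ satisfies
\begin{equation}\label{CS}
|R(f,g)|^2\le\Big(\iint\frac{R^2}{G_t}\Big)\iint G_t\,f(x)^2g(y)^2\le C\Big(\iint\frac{R^2}{G_t}\Big)\|f\|_4^2\|g\|_4^2 .
\end{equation}

\begin{theorem}\label{th-ex}
In every dimension $d$, equation (\ref{formal}) has a unique solution. It is given by kernels, and
\begin{equation}\label{weighted}
\operatorname*{ess\,sup}_{t<T}\,\E\iint\frac{P_t(x,y)^2}{G_t(x-y)}\,dx\,dy+\sum_j\E\int_0^T\!\!\iint\frac{Q_{jt}(x,y)^2}{G_t(x-y)}\,dx\,dy\,dt\le C\caln^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\ba$ and $\bc_j$ be the multiplications on $\calk$ by $a(x)+a(y)+c_j(x)c_j(y)$ and $c_j(x)+c_j(y)$. Let $(P^\eps,Q^\eps)$ be the solution in Proposition \ref{known} with $\eta=\bar h^{(\eps)}$ and $F=\bar H^{(\eps)}$. It satisfies (\ref{mild}) with these regularized data. Define
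$$D_\eps Z(z)=\iint k_\eps(z,x)k_\eps(z,y)Z(x,y)\,dx\,dy .$$
Then $(\phi^{(\eps)},Z)=\int\phi\,D_\eps Z$ for $\phi\in H$, and $D_\eps\bS_r=D_{\eps+r}$. If $Z$ solves (\ref{forward}) with $\Phi=0$, then (\ref{dual}) yields
\begin{equation}\label{dual2}
\E(P^\eps_t,\zeta)+\E\int_t^T(Q^\eps_j,\Psi_j)\,ds\le\caln\Big(\E\|D_\eps Z_T\|_2^2+\E\int_t^T\|D_\eps Z_s\|_2^2\,ds\Big)^{1/2}.
\end{equation}

{\it Step 1: the diagonal of $Z$.} Consider the functions $\mu_s=\E Z_s^2$ and $\nu_s=\sum_j\E\Psi_{js}^2$ on $\calo\times\calo$. Let $\bK_r$ be convolution with $K_r\otimes K_r$. Pointwise, $(\bS_rZ)^2\le C\bK_r(Z^2)$. The It\^o isometry at a.e. $(x,y)$ therefore gives
$$\mu_s\le C\bK_{s-t}\mu_t+C\int_t^s\bK_{s-r}(\mu_r+\nu_r)\,dr .$$
Iterate this inequality, using $\bK_{r_1}\cdots\bK_{r_n}\le C^n\bK_{r_1+\dots+r_n}$. The time integrals produce factors $T^n/n!$, and the remainder tends to zero in $L^1$. Thus
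$$\mu_s\le C\bK_{s-t}\mu_t+C\int_t^s\bK_{s-r}\nu_r\,dr .$$
By the Cauchy--Schwarz inequality, $\E\|D_\eps Z_s\|_2^2\le C\iint(K_\eps*K_\eps)(x-y)\,\mu_s(x,y)$. Since $K_r*K_\eps*K_\eps*K_r\le CK_{r+\eps}$, we obtain
\begin{equation}\label{diag}
\E\|D_\eps Z_s\|_2^2\le C\iint K_{s-t+\eps}\,\mu_t+C\int_t^s\!\!\iint K_{s-r+\eps}\,\nu_r\,dr .
\end{equation}

{\it Step 2: a uniform estimate.} Define $G^\eps_t$ like $G_t$, with every $K_r$ replaced by $K_{r+\eps}$. By (\ref{diag}), the right-hand side of (\ref{dual2}) is at most
$$C\caln\Big(\iint G^\eps_t\mu_t+\int_t^T\!\!\iint G_r^\eps\nu_r\,dr\Big)^{1/2}.$$
For fixed $\eps$ the weight $G^\eps$ is bounded above and away from zero on $\calo\times\calo$. So we may choose $\zeta=P^\eps_t/G^\eps_t$ and $\Psi_j=Q^\eps_j/G^\eps$. This proves (\ref{weighted}) for $(P^\eps,Q^\eps,G^\eps)$, with $C$ independent of $\eps$.

{\it Step 3: the limit.} Along a sequence $\eps\to0$, the processes $P^\eps/\sqrt{G^\eps}$ and $Q_j^\eps/\sqrt{G^\eps}$ converge weakly in $L^2(\Omega\times[0,T];\calk)$. Write their limits as $P/\sqrt G$ and $Q_j/\sqrt G$. These are progressive and satisfy (\ref{weighted}). By (\ref{CS}), $P$ and $Q_j$ are square integrable in $\call$. Furthermore,
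$$\big|(\sqrt{G^\eps_s}-\sqrt{G_s})\,f\otimes g\big|^2\le\|G^\eps_s-G_s\|_1\|f\|_4^2\|g\|_4^2 ,$$
and $\|G^\eps_s-G_s\|_1$ is bounded and tends to zero for $s<T$. So, for progressive $f_s,g_s$ bounded in $L^4(\calo)$, we have $P^\eps_s(f_s,g_s)\to P_s(f_s,g_s)$ weakly in $L^2(\Omega\times[0,T])$. The same holds for $Q_j^\eps$.

It follows that, for each $t$, the right-hand side of the regularized equation (\ref{mild}) converges weakly in $L^2(\Omega)$ to that of (\ref{mild}), with a bound uniform in $t$. The left-hand side converges weakly in $L^2(\Omega\times[0,T])$. Hence (\ref{mild}) holds for a.e. $t$, first for a countable dense set of $f,g$ and then for all $f,g$ by continuity. Uniqueness is Proposition \ref{prop-dual}.
\end{proof}

Under the full Hypothesis \ref{hyp}, Theorem \ref{th-P} now gives $|P_t(x,y)|\le C(K_{T-t}+\Gamma_T)(x-y)$ a.e. So $P_t$ is uniformly bounded as an operator on every $L^p(\calo)$, $1\le p\le\infty$.

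Identity (\ref{transp}) also replaces the compactness argument in \cite[Section 5]{FHT}. Take for $Y^1=Y^2$ the first variation produced by a spike on an interval $I$. Its norm in $L^4(\Omega\times\calo)$ is $O(|I|^{1/2})$. On the right of (\ref{transp}), all terms other than $\E\int_IP(\delta\sigma_j,\delta\sigma_j)\,ds$ are then bounded by $C|I|(\E\int_I(\|P\|_\call^2+\sum_j\|Q_j\|_\call^2)\,ds)^{1/2}=o(|I|)$, as in finite dimension.

\begin{theorem}\label{th-range}
Let $p_*=\max\{2,4d/(d+\alpha)\}$. Then $Q_{jt}\in\call_{p_*}$ for a.e. $(t,\omega)$, and
$$\sum_j\E\int_0^T(T-t)\|Q_{jt}\|_{\call_{p_*}}^2dt\le C\caln^2 .$$
If $d\le\alpha$, the same estimate holds with the Hilbert--Schmidt norm.
\end{theorem}

\begin{proof}
Let $d>\alpha$. By scaling,
$$\int_0^\infty K_r(z)\,dr=C|z|^{\alpha-d},\qquad\|K_r\|_{d/(d-\alpha)}=C/r .$$
Apply the Hardy--Littlewood--Sobolev and Young inequalities to $f^2,g^2\in L^{2d/(d+\alpha)}$. They give
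$$\iint G_t\,f(x)^2g(y)^2\le C(T-t)^{-1}\|f\|_{p_*}^2\|g\|_{p_*}^2 .$$
The claim follows from the first inequality in (\ref{CS}) and from (\ref{weighted}).

Let $d\le\alpha$. For $\phi,\psi\in H$ and $r,s\in(0,2T]$, (\ref{kernel}) and $\|K_t^2\|_1=Ct^{-d/\alpha}$ give
$$|(D_r^*\phi,D_s^*\psi)|\le C\iint K_{r+s}(x-y)^2|\phi(x)||\psi(y)|\,dx\,dy\le\frac{C\|\phi\|_2\|\psi\|_2}{r+s}.$$
By Hilbert's inequality, $|\int_0^{2T}D_r^*\phi_r\,dr|^2\le C\int_0^{2T}\|\phi_r\|_2^2\,dr$ for $\phi_r$ vanishing near $r=0$. By duality,
\begin{equation}\label{adm}
\int_0^{2T}\|D_r\zeta\|_2^2\,dr\le C|\zeta|^2,\qquad\zeta\in\calk .
\end{equation}
Let $Z$ solve (\ref{forward}) with $t=0$ and $\zeta=\Phi=0$. Apply $D_\eps$ to (\ref{forward}). The It\^o isometry, Fubini's theorem and (\ref{adm}) give
\begin{equation}\label{adm2}
\E\int_0^T\|D_\eps Z_s\|_2^2\,ds\le C\,\E\int_0^T(|Z_r|^2+|\Psi_r|^2)\,dr\le C\,\E\int_0^T|\Psi_r|^2dr .
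\end{equation}
By (\ref{diag}), $\E\|D_\eps Z_T\|_2^2\le C\,\E\int_0^T(T-r)^{-1}|\Psi_r|^2dr$. Choosing $\Psi_{jr}=(T-r)Q^\eps_{jr}$ in (\ref{dual2}), we find
$$\sum_j\E\int_0^T(T-r)|Q^\eps_{jr}|^2dr\le C\caln^2 .$$
By Step 3 above, $Q_j^\eps\to Q_j$ when tested against bounded functions. The estimate therefore passes to the limit.
\end{proof}

\section{The critical dimension}

The counterexamples use a single Brownian motion $\beta$ and the following building block. Let $E\subset[0,\infty)$ be a bounded Borel set of positive measure. Put $N_E=|E|^{-1/2}\int_Ed\beta$ and $\vartheta_E=\mathsf N(N_E)\in(0,1)$, where $\mathsf N$ is the standard normal distribution function. By the Clark--Ocone formula,
\begin{equation}\label{block}
\vartheta_E=\tfrac12+|E|^{-1/2}\int_E\chi^E_t\,d\beta_t,\qquad\chi_t^E=\E^{\calf_t}\mathsf N'(N_E)>0 .
\end{equation}
Jensen's inequality gives $\chi^E_t\ge(2\pi)^{-1/2}\exp(-\frac12\E^{\calf_t}N_E^2)$, and $\E N_E^2=1$. So the family $1/\chi^E_t$ is bounded in probability. Hence, for fixed $t$, any sets $E_n$ and any numbers $r_n\to\infty$,
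\begin{equation}\label{blow}
\sup_nr_n\chi_t^{E_n}=\infty\qquad\P\hbox{-a.s.}
\end{equation}

\begin{theorem}\label{th-sharp}
Let $d\ge3$ and let $A$ be the Dirichlet Laplacian on $\calo=(0,\pi)^d$. There is a control problem satisfying Hypothesis \ref{hyp}, with $m=1$ and a unique optimal control, along which
$$Q_t\notin\call_p\quad\hbox{for every }p\in\Big[2,\frac{4d}{d+2}\Big),\qquad dt\otimes d\P\hbox{-a.e.}$$
For this problem no pair of $L(H)$-valued processes is a solution of (\ref{formal}) or satisfies (\ref{transp}).
\end{theorem}

With Theorem \ref{th-range}, this shows that for the heat equation on a cube $Q$ is always $L(H)$-valued if and only if $d\le2$. It also shows that the exponent $4$ of \cite{FHT} is the smallest one that works for $Q$ in all dimensions.

\begin{proof}
{\it Step 1: a bounded source.} For $n\ge1$ divide $\calo$ into $M_n=2^{dn^2}$ cubes $B_{n,i}$ of side $\ell_n=\pi2^{-n^2}$. For $k\ge0$ divide $I_{n,k}=[k\ell_n^2,(k+1)\ell_n^2)$ into $M_n$ equal intervals $I_{n,k,i}$. Define
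$$F_s(x)=\sum_{n\ge1}2^{-n}\sum_{k,i}\vartheta_{I_{n,k,i}}\,1_{I_{n,k+1}}(s)\,1_{B_{n,i}}(x).$$
Then $0\le F\le1$, and $F_s$ is a function of $s$ and of the path $\beta|_{[0,s]}$. Write $F_s=\E F_s+\int_0^s\kappa^s_t\,d\beta_t$. We have $\E\int_0^s\|\kappa_t^s\|_2^2\,dt\le|\calo|$. By (\ref{block}), $\kappa^s_t$ is a sum of nonnegative terms.

Consider (\ref{formal}) with $a=c=0$, $\bar h=0$ and $\bar H=1+F$. By the stochastic Fubini theorem, its solution is
$$P_t(f,g)=\int_t^T(\E^{\calf_t}\bar H_s)(S_{s-t}f,S_{s-t}g)\,ds,\qquad Q_t(f,g)=\int_t^T\kappa^s_t(S_{s-t}f,S_{s-t}g)\,ds .$$
Fix $t<T$, and take $n$ so large that $t+2\ell_n^2\le T$. Let $E_n=I_{n,k,i}$ be the interval of level $n$ containing $t$, and let $f_n=1_{B_{n,i}}$. Let $e$ be the first Dirichlet eigenfunction of $B_{n,i}$, with maximum $1$. By domain monotonicity, $S_rf_n\ge\exp(-d\pi^2r/\ell_n^2)\,e$. Hence $\int_{B_{n,i}}(S_rf_n)^2\ge C^{-1}\ell_n^d$ for $r\le2\ell_n^2$. Keeping only the term $(n,k,i)$ of $\kappa$, we get
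$$\frac{Q_t(f_n,f_n)}{\|f_n\|_p^2}\ge C^{-1}2^{-n}\frac{M_n^{1/2}}{\ell_n}\,\chi_t^{E_n}\,\ell_n^{2+d-2d/p}\ge C^{-1}2^{-n}\ell_n^{1+d/2-2d/p}\,\chi_t^{E_n}.$$
The last exponent of $\ell_n$ is negative exactly when $p<4d/(d+2)$. In that case $Q_t\notin\call_p$ almost surely, by (\ref{blow}). The spaces $\call_p$ increase with $p$, so one null set serves for all such $p$.

{\it Step 2: a state that records the noise.} Let $e_k$ be the normalized products of sines, with $Ae_k=-\lambda_ke_k$. They are uniformly bounded. Take $x_0=0$, $b=0$, $h=0$ and $\sigma(x)=\sum_k2^{-k}\lambda_k^{-1}e_k(x)$. Integration by parts gives
$$X_t=\sum_k2^{-k}e_k\int_0^\infty\exp(-\lambda_kr)\,W_t(r)\,dr,\qquad W_t(r)=\beta_t-\beta_{(t-r)^+}.$$
We use this pathwise version, which is continuous on $\bar\calo$ and vanishes on $\partial\calo$. We discard the null set of paths that vanish identically near time $0$.

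Every prime $\mathsf p\equiv1\pmod4$ is a sum of two positive squares, so $\mathsf p+d-2$ is an eigenvalue. Hence the reciprocals of the distinct eigenvalues have a divergent sum. The Laplace transform of a bounded function is bounded and analytic on $\{\operatorname{Re}z>1\}$. By the Blaschke condition it is determined by its values at the $\lambda_k$. Thus the function $X_t(\omega)$ determines $W_t$. In turn $W_t$ determines $t$, the first time after which it is constant, and then $\beta|_{[0,t]}$. Therefore
\begin{equation}\label{inj}
X_t(\omega)=X_{t'}(\omega')\quad\Longrightarrow\quad F_t(\omega)=F_{t'}(\omega').
\end{equation}

{\it Step 3: the cost.} Let $U$ be the set of all pairs $(X_t(\omega),F_t(\omega))$, with the uniform metric. It is separable, because the $F_t(\omega)$ lie in the closed span of countably many indicators. For $(y,v)\in U$ put
$$l(x,r,(y,v))=(1+v(x))\big(1-\cos(r-y(x))\big).$$
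Hypothesis \ref{hyp} holds, $J\ge0$, and the control $\bar u_t=(X_t,F_t)$ has zero cost. Suppose that $(y_t,v_t)$ also has zero cost. For a.e. $(t,\omega)$ the function $X_t-y_t$ is then $2\pi\mathbb Z$-valued, continuous and zero on the boundary. So $y_t=X_t$, and $v_t=F_t$ by (\ref{inj}). Thus $\bar u$ is the only optimal control. Along it $a=c=0$, $\bar h=0$ and $\bar H=1+F$, so Step 1 applies.

Finally, suppose that an $L(H)$-valued pair $(\tilde P,\tilde Q)$ satisfies (\ref{transp}). Choose $\xi^1=e_k$ and $v^2=\gamma e_i$, with $\gamma$ a bounded progressive real process, and let all other inputs vanish. The right-hand side of (\ref{transp}) becomes
$$\E\int_t^T\gamma_s\exp(-\lambda_k(s-t))\,\tilde Q_s(e_k,e_i)\,ds .$$
The same identity holds for $Q$, for a.e. $t$. Hence $\tilde Q(e_k,e_i)=Q(e_k,e_i)$ a.e. The $e_k$ span a dense subspace of $L^4(\calo)$, so $Q=\tilde Q\in\call_2$. This contradicts Step 1.
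\end{proof}

\section{General operator coefficients}

We conclude with the abstract equation. Now $H$ is any separable Hilbert space with an orthonormal basis $(e_k)$, and $Ae_k=-\lambda_ke_k$ with $0<\lambda_1\le\lambda_2\le\dots\to\infty$. The noise is as before. The data $a_t,c_{jt},\bar H_t$ are strongly progressive processes in $L(H)$, and $\bar h$ is a strongly $\calf_T$-measurable operator. All are bounded uniformly in $(t,\omega)$. Formula (\ref{Pbar}) then defines $\bar P_t(f,g)$ for $f,g\in H$.

We say that (\ref{formal}) is {\it solvable in $L(H)$} if there are $L(H)$-valued processes $P,Q_j$ with progressive matrix entries such that $P_t=\bar P_t$ for a.e. $t$ and the following holds. Each $P(e_k,e_i)$ agrees a.e. with an It\^o process on $[0,T)$ whose differential is
\begin{equation}\label{weak}
\big[(\lambda_k+\lambda_i)P_t-\cald_t-\bar H_t\big](e_k,e_i)\,dt+Q_{jt}(e_k,e_i)\,d\beta^j_t .
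\end{equation}
No integrability of the operator norm of $Q$ is required.

\begin{theorem}\label{th-abs}
Equation (\ref{formal}) is solvable in $L(H)$ for all such data if and only if $\sum_k\lambda_k^{-1}<\infty$. In that case $Q_j$ is Hilbert--Schmidt valued, and square integrable in that norm on $\Omega\times[0,\tau]$ for every $\tau<T$.
\end{theorem}

\begin{proof}
{\it Sufficiency.} Gronwall's lemma gives
$$\E^{\calf_t}\|Y^f_s\|^2\le C\|S_{s-t}f\|^2+C\int_t^s\|S_{r-t}f\|^2dr .$$
For $\tau<T$ it follows that $|\bar P_\tau(e_k,e_i)|\le C_\tau(\lambda_k\lambda_i)^{-1/2}$. Thus $\bar P_\tau$ is a bounded random element of $\calk=H\otimes H$. Apply Proposition \ref{known} on $[0,\tau]$ with
$$\bS=S\otimes S,\quad\ba=a\otimes1+1\otimes a+c_j\otimes c_j,\quad\bc_j=c_j\otimes1+1\otimes c_j,\quad\eta=\bar P_\tau,\quad F=\bar H^{(\eps)} .$$
Here $F$ is $\calk$-valued because $S_\eps$ is Hilbert--Schmidt. Call the solution $(P^\eps,Q^\eps)$.

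Let $\|\cdot\|_{\rm tr}$ be the trace norm. For $\zeta=\sum\zeta_{ki}e_k\otimes e_i$ we have
$$\|\zeta\|_{\rm tr}^2\le\Big(\sum_k\lambda_k^{-1}\Big)\sum_{k,i}\lambda_k\zeta_{ki}^2,\qquad\hbox{hence}\qquad\int_0^\infty\|\bS_r\zeta\|_{\rm tr}^2\,dr\le C|\zeta|^2 .$$
More precisely, the Hilbertian norm $\|\zeta\|_\lambda^2=\sum_{k,i}\lambda_k\zeta_{ki}^2$ satisfies $\int_0^\infty\|\bS_r\zeta\|_\lambda^2\,dr\le|\zeta|^2$. Arguing as for (\ref{adm2}), the solution of (\ref{forward}) with $\Phi=0$ obeys
$$\E|Z_\tau|^2+\E\int_t^\tau\|Z_s\|_\lambda^2\,ds\le C\,\E|\zeta|^2+C\,\E\int_t^\tau|\Psi_s|^2ds .$$
Also $|(\bar H^{(\eps)},Z)|\le C\|Z\|_{\rm tr}\le C\|Z\|_\lambda$. By (\ref{dual}), $(P^\eps,Q^\eps)$ is therefore bounded in $L^2(\Omega\times[0,\tau];\calk)$, uniformly in $\eps$. The equations for the matrix entries are linear, so a weak limit point $(P,Q)$ satisfies (\ref{weak}) on $[0,\tau]$.

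Duality with $Z=1_EY^f\otimes Y^g$, $E\in\calf_t$, gives
$$P_t^\eps(f,g)=\E^{\calf_t}\Big[\bar P_\tau(Y^f_\tau,Y^g_\tau)+\int_t^\tau\bar H_s(S_\eps Y^f_s,S_\eps Y^g_s)\,ds\Big].$$
By the flow property of the linear equation, this tends to $\bar P_t(f,g)$. Hence $P=\bar P$. By uniqueness of the martingale part, the processes $Q_j$ obtained for different $\tau$ are consistent.

{\it Necessity.} Suppose that $\sum_k\lambda_k^{-1}=\infty$, and put $\theta_k=\lambda_k^{-1}/\sum_{i\le k}\lambda_i^{-1}\in(0,1]$. Then $\lambda_k\theta_k\to0$, and $\sum_k\theta_k=\infty$ by the Abel--Dini theorem. Let $E_k$ be the set of $t\ge0$ such that the fractional part of $\lambda_kt+z_k$ is less than $\theta_k$. If the $z_k$ are chosen independently and uniformly in $[0,1]$, the Borel--Cantelli lemma shows that each $t$ almost surely lies in infinitely many $E_k$. By Fubini's theorem we can fix the $z_k$ so that this is true for a.e. $t$.

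Let $I_{k,i}=[i/\lambda_k,(i+1)/\lambda_k)$ and $E_{k,i}=E_k\cap I_{k,i}$, so that $|E_{k,i}|=\theta_k/\lambda_k$. Take $a=c_j=\bar h=0$. Let $\bar H_s$ be diagonal, with $k$-th entry equal to $0$ on $I_{k,0}$ and to $\vartheta_{E_{k,i}}$ on $I_{k,i+1}$, where $\beta=\beta^1$. Then
$$\bar P_t(e_k,e_k)=\int_t^T\exp(-2\lambda_k(s-t))\,\E^{\calf_t}\bar H_s(e_k,e_k)\,ds .$$
By (\ref{block}), any $Q_1$ satisfying (\ref{weak}) obeys, for a.e. $t\in E_{k,i}$ with $t+2/\lambda_k\le T$,
$$Q_{1t}(e_k,e_k)=\Big(\frac{\lambda_k}{\theta_k}\Big)^{1/2}\chi_t^{E_{k,i}}\int_{I_{k,i+1}}\exp(-2\lambda_k(s-t))\,ds\ge\frac{\exp(-4)}{(\lambda_k\theta_k)^{1/2}}\,\chi_t^{E_{k,i}} .$$
By (\ref{blow}), $\sup_kQ_{1t}(e_k,e_k)=\infty$ for a.e. $(t,\omega)$. So $Q_{1t}$ cannot be a bounded operator.
\end{proof}

For the Dirichlet Laplacian $\lambda_k$ is of order $k^{2/d}$, so this criterion holds only for $d=1$. In the plane, solvability in $L(H)$ thus fails for general bounded data, while by Theorem \ref{th-range} the process $Q$ is bounded for Nemytskii coefficients.

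\end{document}
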